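\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{The Exact Threshold for Convexity and Tractability of Joint Chance-Constrained Markov Decision Processes with Known Cost Means and Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider a discounted constrained Markov decision process with known transition probabilities and random running costs, of which only the means and the full covariance matrix are known. The $K$ cost constraints must hold jointly with probability at least $p_1$ under every distribution with these moments. For $K\ge2$, the known exact reformulation of this problem is non-convex. We show that convexity and tractability are both governed by a variance inflation factor $\nu$ of the costs, and that they have the same threshold. If $\nu\le(1+\sqrt{p_1})^2$, the problem is convex in the occupation measure. It can then be solved to accuracy $\delta$, in the objective and the budgets, in time polynomial in the input length and $\log(1/\delta)$. The threshold does not involve the means, the budgets, or the numbers of states and constraints. For $p_1=0.9$, it covers every positive definite covariance matrix with condition number at most $13.11$. The threshold is exact when side constraints with known costs are allowed: for every rational $p_1\in(0,1)$ and every larger $\nu$, there are non-convex instances with $K=2$, and the same computational task is NP-hard. For $\nu>4$ and unrestricted $K$, hardness persists when the probability level is relaxed by a small constant.
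\end{abstract}

\noindent\textbf{Keywords:} Joint chance constraint, Constrained Markov decision process, Distributionally robust optimization, Convexity, Computational complexity.

\section{Introduction}
A constrained Markov decision process (CMDP) describes a decision-maker who controls a stochastic system and must keep several costs within given budgets. Let $S$ be a finite state space and $A(s)$ the finite set of actions at state $s$. Put $\mathcal K=\{(s,a)\mid s\in S,\ a\in A(s)\}$ and $n=|\mathcal K|$. The initial distribution is $\gamma$, the transition probabilities are $p(s'|s,a)$, and the discount factor is $\alpha\in(0,1)$. The occupation measure of a policy is
\[
\rho(s,a)=(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathbb P(\text{the state-action pair at time $t$ is }(s,a)),
\]
and a running cost $c\in\R^n$ has normalized expected discounted value $\rho^Tc$. History-dependent policies and stationary policies generate the same set of occupation measures, namely
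\[
\mathcal Q^\alpha(\gamma)=\Big\{\rho\ge0\ \Big|\ \sum_{a}\rho(s',a)-\alpha\sum_{(s,a)}\rho(s,a)p(s'|s,a)=(1-\alpha)\gamma(s'),\ \forall\ s'\in S\Big\}.
\]
A stationary policy is recovered by normalizing $\rho(s,\cdot)$ at each state. With known data, a CMDP is therefore a linear program \cite{altman}.

Running costs are usually estimated. Delage and Mannor \cite{delage} treated them as random and used a chance constraint. Varagapriya, Singh and Lisser \cite{vsl23} introduced the joint chance-constrained Markov decision process (JCCMDP), in which all budgets must be met simultaneously with a given probability. In \cite{vsl25}, which is our starting point, they replaced the known distribution by partial information such as means and covariances. For random costs, they assumed that the constraints are coupled by a Gumbel-Hougaard copula and derived convex upper and lower bounds, which are separated by a gap. They also asked for tractable convex formulations when the distribution is only known to lie in a given set. Related MDP models with a single chance constraint are studied in \cite{nguyen,roy}.

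The natural target of such bounds is the best guarantee that two moments can certify, with no copula assumption. For one constraint, this guarantee is a second-order cone constraint \cite{elghaoui,calafiore}. For several constraints, the worst-case probability of a \emph{fixed} decision is the value of a semidefinite program \cite{vbc}, but optimizing the decision is harder. Building on \cite{chen}, Zymler, Kuhn and Rustem \cite{zkr} gave an exact reformulation. It is biconvex, and their alternating algorithm has no global guarantee. Convexity is known under structural conditions, such as a single moment constraint, or linear or positively homogeneous moment data \cite{xie,hanasusanto}. Neighbouring models are NP-hard \cite{hanasusanto,xaj}. For a known Gaussian law, Pr\'ekopa \cite{prekopa} proved convexity when all covariance blocks are proportional, and Henrion and Strugarek \cite{henrion} gave a probability threshold for independent rows in terms of means and covariance eigenvalues. See \cite{ackooij,zhang} for elliptical laws. We know of no published result that gives convexity of the mean-covariance problem on an open set of covariance matrices, uniformly in the other data, or that locates where its tractability ends.

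We answer both questions in terms of a variance inflation factor $\nu\ge1$, defined in Assumption~\ref{ass}. One can take $\nu=1$ for proportional covariance blocks, and $\nu=(\kappa+1)^2/(4\kappa)$ for a positive definite covariance matrix of condition number $\kappa$. Let $p_1$ be the level of the joint chance constraint. The contributions are as follows.
\begin{enumerate}
\item If $\nu\le(1+\sqrt{p_1})^2$, the problem is convex (Theorem~\ref{thm:convex}). It can be solved to accuracy $\delta$ in time polynomial in the input length and $\log(1/\delta)$ (Theorem~\ref{thm:alg}). The proofs apply to any linear program over a polytope with a joint chance constraint of this kind.
\item For every larger $\nu$, convexity can fail with two random constraints (Theorem~\ref{thm:sharp}), and for rational $p_1$ the same computational task is NP-hard (Theorem~\ref{thm:hard}). These instances use side constraints with known costs.
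\item For $\nu>4$, rational $p_1$ and an unrestricted number of constraints, the problem remains NP-hard when $p_1$ is relaxed by a small constant (Theorem~\ref{thm:gap}).
\end{enumerate}
The convexity proof represents a worst-case distribution by an orthonormal family in a Hilbert space. An explicit rotation of this family, as the policy moves, gives a smooth lower support with non-negative curvature.

Section~\ref{sec:model} defines the problem and gives this representation. Sections~\ref{sec:below} and~\ref{sec:above} treat the two sides of the threshold, and Section~\ref{sec:concl} concludes.

\section{Joint chance-constrained Markov decision processes with known moments}\label{sec:model}
The transition probabilities are known. The running costs $\tilde c$ and $\tilde d^k$, $k\in\mathbb K=\{1,\dots,K\}$, are random vectors in $\R^n$. As in \cite{vsl25}, they are drawn once, and policies depend only on past states and actions. Let $\tilde D$ be the $K\times n$ matrix with rows $\tilde d^k$. We are given
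\begin{itemize}
\item the mean $\mu_c$ and the covariance matrix $\Sigma_c$ of $\tilde c$;
\item the means $\mu_k$ of $\tilde d^k$ and the covariance matrix $C$ of the stacked vector $(\tilde d^1,\dots,\tilde d^K)\in\R^{Kn}$.
\end{itemize}
The cross-covariances in $C$ take the place of the copula in \cite{vsl25}. Let $\mathcal P$ be the set of all distributions with these moments.

The CMDP may also have finitely many ordinary constraints with known costs. Together with $\mathcal Q^\alpha(\gamma)$, they define a polytope $\X$, which we assume to be non-empty. For $p_0,p_1\in(0,1)$, the JCCMDP problem is
\begin{align}\label{prob}
\min_{z,\ \rho\in\X}\ & z\nonumber\\
\text{s.t. }\ &\mathbb P\big(\rho^T\tilde c\le z\big)\ge p_0,\ \forall\ \mathbb P\in\mathcal P,\nonumber\\
&\mathbb P\big(\rho^T\tilde d^k\le\xi_k,\ \forall\ k\in\mathbb K\big)\ge p_1,\ \forall\ \mathbb P\in\mathcal P.
\end{align}
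Its optimal value is $z^*$, with $z^*=+\infty$ if it is infeasible. Throughout,
\[
\varepsilon=1-p_1,\qquad q=\sqrt{p_1}.
\]
By \cite{elghaoui,calafiore}, the first constraint is equivalent to $V_0(\rho)\le z$, where
\[
V_0(\rho)=\rho^T\mu_c+\sqrt{p_0/(1-p_0)}\,\|\Sigma_c^{1/2}\rho\|
\]
is convex. For the second constraint, define
\[
V(\rho)=\inf\big\{t\ \big|\ \mathbb P(\rho^T\tilde d^k\le\xi_k+t,\ \forall\ k\in\mathbb K)\ge p_1,\ \forall\ \mathbb P\in\mathcal P\big\}.
\]
The infimum is attained, by right-continuity of distribution functions. Thus \eqref{prob} is the problem of minimizing $V_0(\rho)$ over $\rho\in\X$ subject to $V(\rho)\le0$.

\subsection{The variance inflation factor}
\begin{assumption}\label{ass}
There is a constant $\nu\ge1$ such that the following hold for every $\rho\in\X$.
\begin{enumerate}
\item The covariance matrix of $\tilde D\rho$ is non-singular.
\item For every difference $r$ of two points of $\X$, there is a $\beta\in\R$ with
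\[
\Var(u^T\tilde D\rho)\le\nu\,\Var\big(u^T\tilde D\rho+v^T\tilde D(r-\beta\rho)\big),\ \forall\ u,v\in\R^K.
\]
\end{enumerate}
\end{assumption}
Condition 2 says that regressing a combination of the current costs on the increments $\tilde D(r-\beta\rho)$ leaves at least a fraction $1/\nu$ of its variance. So $\nu$ bounds the variance inflation factor of this regression. The next proposition gives a sufficient condition that is easy to check. Its proof is that of Wielandt's inequality \cite{horn}.

\begin{proposition}\label{prop:kappa}
Let $R\succ0$ be a $K\times K$ matrix and $\Sigma\succeq0$ an $n\times n$ matrix with $\rho^T\Sigma\rho>0$ on $\X$. If
\begin{equation}\label{kron}
R\otimes\Sigma\preceq C\preceq\kappa\,R\otimes\Sigma,
\end{equation}
then Assumption~\ref{ass} holds with $\nu=(\kappa+1)^2/(4\kappa)$. In particular, this applies when $C\succ0$ has condition number at most $\kappa$.
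\end{proposition}
\begin{proof}
Condition 1 follows from $\Var(u^T\tilde D\rho)\ge(u^TRu)(\rho^T\Sigma\rho)$. Choose $\beta$ so that $\bar r=r-\beta\rho$ satisfies $\bar r^T\Sigma\rho=0$. Put $X=u^T\tilde D\rho$ and $X'=v^T\tilde D\bar r$. Condition 2 is clear if either has zero variance. Otherwise let $c$ be their correlation.

To bound $c$, rescale $u$ and $v$ so that both variances are one. The quadratic form $R\otimes\Sigma$ takes the same value at the two vectors $u\otimes\rho\pm v\otimes\bar r$. Hence \eqref{kron} gives $2+2|c|\le\kappa(2-2|c|)$, that is, $1-c^2\ge4\kappa/(\kappa+1)^2$. For the original $u$ and $v$, we have $\Var(X+X')\ge(1-c^2)\Var(X)$, and the result follows.
\end{proof}

\subsection{A Hilbert space form of the worst case}
Let $H$ be an infinite-dimensional real Hilbert space containing $H_0=\R^{1+Kn}$, and let $\one$ be the first coordinate vector of $H_0$. With $e_k$ the $k$th coordinate vector of $\R^K$, put
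\[
g_k(\rho)=\big(\rho^T\mu_k-\xi_k,\ C^{1/2}(e_k\otimes\rho)\big)\in H_0 .
\]
The admissible laws of the stacked cost vector are the laws of $\mu+C^{1/2}\zeta$, where $\mu$ is the stacked mean and $\zeta$ has mean zero and identity covariance. Each such $\zeta$ defines an isometric embedding of $H_0$ in $L^2$. It sends $\one$ to the constant $1$ and $g_k(\rho)$ to $\rho^T\tilde d^k-\xi_k$. The \emph{centred part} of $x\in H$ is $x-\ip{x}{\one}\one$. We write $\Gram(Y)$ for the matrix of inner products of a finite family $Y$.

\begin{definition}
An $\varepsilon$-frame is a family $Y=(Y_k)_{k\in J}$ in $H$, where $\emptyset\ne J\subseteq\mathbb K$, such that
\[
\Gram(Y)\preceq I,\qquad a_k:=\ip{\one}{Y_k}>0,\qquad \sum_{k\in J}a_k^2=\varepsilon .
\]
Its value at $g\in H_0^K$ is $\min_{k\in J}\ip{g_k}{Y_k}/a_k$. The supremum of the values of all $\varepsilon$-frames is denoted by $W_\varepsilon(g)$.
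\end{definition}
The function $W_\varepsilon$ is positively homogeneous, and subtracting $t\one$ from every $g_k$ lowers it by $t$. The single vector $\sqrt\varepsilon\,\one$ is a frame, and every frame has some $a_k\ge\sqrt{\varepsilon/K}$. Therefore
\begin{equation}\label{bounds}
\max_k\ip{g_k}{\one}\le W_\varepsilon(g)\le\sqrt{K/\varepsilon}\,\max_k\|g_k\| .
\end{equation}
Part 3 of the next lemma restates the multivariate Chebyshev bounds of \cite{marshall,vbc} in the form that we need.

\begin{lemma}\label{lem:frame}
\begin{enumerate}
\item $W_\varepsilon(g)$ is attained by an orthonormal frame and is continuous in $g$.
\item Let $0<\varepsilon<\varepsilon'<1$ and $\lambda=\sqrt{\varepsilon(1-\varepsilon')/(\varepsilon'(1-\varepsilon))}$. Then
\[
W_\varepsilon(g)\ge W_{\varepsilon'}(g)\ge\lambda W_\varepsilon(g)+(1-\lambda)\min_k\ip{g_k}{\one}.
\]
\item $V(\rho)=W_\varepsilon(g(\rho))$.
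\end{enumerate}
\end{lemma}
\begin{proof}
1. Projecting a frame onto $H_0$ gives a frame of the same value. A frame in $H_0$ becomes orthonormal, again with the same value, on adding vectors of $H_0^\perp$ with Gram matrix $I-\Gram(Y)$. A frame of value at least $t$ exists if and only if some $Y\in H_0^K$ satisfies
\begin{equation}\label{closed}
\Gram(Y)\preceq I,\quad \sum_k\ip{\one}{Y_k}^2=\varepsilon,\quad \ip{\one}{Y_k}\ge0,\quad \ip{g_k-t\one}{Y_k}\ge0,\ \forall\ k\in\mathbb K .
\end{equation}
Indeed, one puts $Y_k=0$ outside $J$, or conversely deletes the indices with $\ip{\one}{Y_k}=0$. Compactness and \eqref{bounds} now give attainment and upper semicontinuity. As a supremum of continuous functions, $W_\varepsilon$ is also lower semicontinuous.

2. Multiplying a frame by a factor in $(0,1)$ does not change its value, which gives the first inequality. For the second, take an optimal orthonormal $\varepsilon$-frame $Y$ and put
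\[
X_k=\sqrt{\tfrac{1-\varepsilon'}{1-\varepsilon}}\,(Y_k-a_k\one)+\sqrt{\tfrac{\varepsilon'}{\varepsilon}}\,a_k\one .
\]
Then $\Gram(X)=\frac{1-\varepsilon'}{1-\varepsilon}(I-aa^T)+\frac{\varepsilon'}{\varepsilon}aa^T\preceq I$, so $X$ is an $\varepsilon'$-frame. Moreover,
\[
\ip{g_k}{X_k}/\ip{\one}{X_k}=\lambda\ip{g_k}{Y_k}/a_k+(1-\lambda)\ip{g_k}{\one}.
\]

3. We identify $g_k=g_k(\rho)$ with its image in $L^2$. Suppose that $\mathbb P(\max_kg_k>t)>\varepsilon$ for some $\mathbb P\in\mathcal P$. Split this event into disjoint events $E_k\subseteq\{g_k>t\}$ and discard those of probability zero. Their normalized indicators are orthonormal. Project them onto the copy of $H_0$ and scale them down to an $\varepsilon$-frame. Its value is $\min_k\mathbb E(g_k\mid E_k)>t$. Hence $V\le W_\varepsilon$.

Conversely, let $t<W_\varepsilon$. By parts 1 and 2, for some $\varepsilon'\in(\varepsilon,1)$ there is an orthonormal $\varepsilon'$-frame $Y$ of value greater than $t$. In $[0,1]$, take disjoint intervals $E_k$ of lengths $a_k^2$, and let $E_0$ be the complement of their union. Send $\one$ to $1$, and send $Y_k$ to the indicator of $E_k$ divided by $a_k$. This preserves inner products. Extend it to an isometry on $H_0+\spn Y$ by sending the orthogonal complement of $\spn(\one,Y)$ to mean-zero functions supported on $E_0$.

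The images of the last $Kn$ coordinate vectors of $H_0$ form an admissible $\zeta$. On $E_k$, the image of $g_k$ is the constant $\ip{g_k}{Y_k}/a_k>t$. For this law, $\mathbb P(\max_kg_k>t)\ge\varepsilon'>\varepsilon$. Hence $V\ge W_\varepsilon$.
\end{proof}

\section{JCCMDP problem below the threshold}\label{sec:below}

\subsection{Convexity}
We use three lemmas. The first gives optimality conditions for a frame, the second constructs the rotation, and the third computes the resulting curvature. Sums run over the index set $J$ of the frame.

\begin{lemma}\label{lem:kkt}
Let the centred parts $G_k$ of $g_k$ be linearly independent, and let $W_\varepsilon(g)=0$. Let $(Y_k)_{k\in J}$ be an optimal orthonormal frame. Then there are numbers $w_k>0$ and a symmetric matrix $T\succeq0$ such that
\begin{equation}\label{kkt}
a_k\one+w_kg_k=\sum_jT_{kj}Y_j,\qquad T_{kk}=a_k^2,\qquad \ip{g_k}{Y_k}=0,\quad\forall\ k\in J .
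\end{equation}
Moreover, $F:=\spn(\one,Y)$ equals $\spn(\one,(G_k)_{k\in J})$.
\end{lemma}
\begin{proof}
Consider the convex problem
\[
\max_{X}\ \sum_ka_k\ip{\one}{X_k}\quad\text{s.t. }\Gram(X)\preceq I,\ \ \ip{g_k}{X_k}\ge0,\ \forall\ k\in J .
\]
The frame $Y$ is feasible, with objective $\varepsilon$. A small positive multiple of $(g_k)_{k\in J}$ is strictly feasible.

Suppose that a feasible point had a larger objective. Mix it with a little of the strictly feasible point, and then mix the result with a large weight on $Y$. This gives a feasible $X$ with $\ip{g_k}{X_k}>0$, $\ip{\one}{X_k}>0$ and objective greater than $\varepsilon$. The Cauchy-Schwarz inequality gives $\sum_k\ip{\one}{X_k}^2>\varepsilon$. Scaling $X$ down yields an $\varepsilon$-frame of positive value, a contradiction.

So $Y$ is optimal, and there are Lagrange multipliers $w_k\ge0$ with $w_k\ip{g_k}{Y_k}=0$. Put $Z_k=a_k\one+w_kg_k$. Then $Y$ maximizes $\sum_k\ip{Z_k}{X_k}$ subject only to $\Gram(X)\preceq I$. Regard $Y$ and $Z$ as operators from $\R^J$ to $H$, and take a singular value decomposition $Z=\sum_i\sigma_iz_iv_i^T$ with $\sigma_i>0$. The maximum equals $\sum_i\sigma_i$, while $Y$ gives $\sum_i\sigma_i\ip{z_i}{Yv_i}$. Thus $Yv_i=z_i$ for all $i$, and $Z=YT$ with $T=\sum_i\sigma_iv_iv_i^T$. Also $T_{kk}=\ip{Z_k}{Y_k}=a_k^2$.

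The projection of $\one$ onto $\spn Y$ has squared norm $\varepsilon<1$. Hence $\one\notin\spn Y$, which forces $w_k>0$. Consequently $\ip{g_k}{Y_k}=0$ and $g_k\in F$. The last claim follows by comparing dimensions.
\end{proof}

For families $X,X'$ indexed by $J$, write
\[
\ip{X}{X'}_T=\sum_{j,k}T_{jk}\ip{X_j}{X'_k},\qquad \|X\|_T^2=\ip{X}{X}_T=\tr(T\Gram(X)).
\]
This form is positive semidefinite, so it satisfies the Cauchy-Schwarz and triangle inequalities. Note that $\tr T=\|a\|^2=\varepsilon$.

\begin{lemma}\label{lem:rot}
In the setting of Lemma~\ref{lem:kkt}, for each $b\in\R^J$ with $b\perp a$ there is a skew-symmetric operator $A_b$ with range in $F$, depending linearly on $b$, with the following properties. Put $\dot Y_k=A_bY_k$ and $Y^b_k=(b_k/a_k)Y_k$.
\begin{enumerate}
\item $\ip{\one}{\dot Y_k}=b_k$ for all $k\in J$.
\item $\|Y^b\|_T=\|b\|$ and $\|\dot Y-Y^b\|_T\le2\|b\|/(1+q)$.
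\item The numbers $L_k(b)=-w_k\ip{g_k}{\dot Y_k}$ satisfy
\begin{equation}\label{pair}
\sum_k\frac{b_k}{a_k}L_k(b)=\|b\|^2+\ip{\dot Y}{Y^b}_T ,
\end{equation}
and $L$ is a bijection from $a^\perp$ onto the vectors of $\R^J$ with coordinate sum zero.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\vartheta=(1-q)/(1+q)$ and
\[
\bar Y=\frac1{\sqrt\varepsilon}\sum_ka_kY_k,\qquad N=\frac{\bar Y-\sqrt\varepsilon\,\one}{q},\qquad M=(1+\vartheta)N-\bar Y,\qquad B=\sum_kb_kY_k .
\]
Both $\bar Y$ and $N$ are unit vectors, $N\perp\one$, and $\ip{N}{\bar Y}=q$. Since $b\perp a$, the vector $B$ is orthogonal to $\one$, $\bar Y$ and $N$. Direct calculation gives
\[
\ip{N}{Y_k}=\frac{qa_k}{\sqrt\varepsilon},\qquad \ip{M}{Y_k}=-\frac{\vartheta a_k}{\sqrt\varepsilon},\qquad \ip{M}{\one}=-\sqrt\varepsilon .
\]
Define $A_bx=\varepsilon^{-1/2}(\ip{M}{x}B-\ip{B}{x}M)$. Then
\[
\dot Y_k=-\frac{\vartheta a_k}{\varepsilon}B-\frac{b_k}{\sqrt\varepsilon}M ,
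\]
and part 1 follows.

For part 2, the identity $T_{kk}=a_k^2$ gives $\|Y^b\|_T=\|b\|$. Put $\hat Y_k=Y_k+a_k(N-\bar Y)/\sqrt\varepsilon$. These vectors are orthonormal, because $\ip{N-\bar Y}{Y_k}=(q-1)a_k/\sqrt\varepsilon$ and $\|N-\bar Y\|^2=2-2q$. We have
\[
Y^b_k-\dot Y_k=\frac{b_k}{a_k}\hat Y_k+\vartheta\Big(\frac{a_k}{\varepsilon}B+\frac{b_k}{\sqrt\varepsilon}N\Big).
\]
The first family on the right has $T$-norm $\|b\|$. The family in brackets has Gram matrix
\begin{equation}\label{gram}
\frac{\|b\|^2}{\varepsilon^2}aa^T+\frac1\varepsilon bb^T\preceq\frac{\|b\|^2}{\varepsilon}I ,
\end{equation}
where the inequality uses $a\perp b$. Its $T$-norm is therefore at most $\|b\|$. Since $1+\vartheta=2/(1+q)$, part 2 follows.

For part 3, \eqref{kkt} and skew-symmetry give
\[
L_k(b)=a_kb_k-\sum_jT_{kj}\ip{Y_j}{\dot Y_k}=a_kb_k+\sum_jT_{kj}\ip{\dot Y_j}{Y_k}.
\]
This proves \eqref{pair}. It also shows that $\sum_kL_k(b)=0$, since $T$ is symmetric and the matrix $(\ip{\dot Y_j}{Y_k})$ is skew-symmetric. In $\ip{\dot Y}{Y^b}_T$, we may replace $\dot Y_k$ by its projection onto $\spn Y$, which is $\vartheta(b_k\bar Y/\sqrt\varepsilon-a_kB/\varepsilon)$. The Gram matrix of these projections is $\vartheta^2$ times the left side of \eqref{gram}. Hence the right side of \eqref{pair} is at least $(1-\vartheta)\|b\|^2$. So $L$ is injective, and both spaces have dimension $|J|-1$.
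\end{proof}

\begin{lemma}\label{lem:support}
Let $g,\dot g\in H_0^K$ have centred parts $G_k$ and $\dot G_k$. Suppose that the $G_k$ are linearly independent and that
\begin{equation}\label{angle}
\|x\|^2\le\nu\|x+x'\|^2,\quad\forall\ x\in\spn G,\ x'\in\spn\dot G .
\end{equation}
Then there is a smooth function $t(\tau)$, defined near $0$, with $t(0)=W_\varepsilon(g)$ and $t(\tau)\le W_\varepsilon(g+\tau\dot g)$. If $\nu\le(1+q)^2$, it satisfies $t''(0)\ge0$.
\end{lemma}
\begin{proof}
Subtracting a common multiple of $\one$ from the $g_k$, or from the $\dot g_k$, changes $W_\varepsilon(g+\tau\dot g)$ by an affine function of $\tau$. So we may assume that $W_\varepsilon(g)=0$, take $Y,w,T,F$ from Lemma~\ref{lem:kkt}, and then assume that $\sum_kw_k\ip{\dot g_k}{Y_k}=0$. By Lemma~\ref{lem:rot}, there is a $b\perp a$ with
\begin{equation}\label{chooseb}
L_k(b)=w_k\ip{\dot g_k}{Y_k},\quad\forall\ k\in J .
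\end{equation}

\emph{Step 1: the velocity of the frame.} Let $E=\spn(G_k)_{k\in J}$ and $E'=\spn\dot G$. By Lemma~\ref{lem:kkt}, $E$ is the orthogonal complement of $\one$ in $F$. By part 1 of Lemma~\ref{lem:rot}, $U_k:=\dot Y_k-Y^b_k$ lies in $E$.

Inequality \eqref{angle} gives $E\cap E'=\{0\}$. Let $Q$ be the operator that is the identity on $E$ and vanishes on $E'$ and on $(E+E')^\perp$. Then $\|Q\|^2\le\nu$. The vector $\bar U_k=Q^*U_k$ lies in $E+E'$, so it is orthogonal to $\one$. It is also orthogonal to $E'$, and $\bar U_k-U_k$ is orthogonal to $E$. Therefore
\begin{equation}\label{ubar}
\ip{\dot g_k}{\bar U_k}=0,\qquad \Delta_k:=\bar U_k-U_k\perp F,\qquad \|\bar U\|_T^2\le\nu\|U\|_T^2\le\frac{4\nu\|b\|^2}{(1+q)^2}.
\end{equation}
The operator $Ax=A_bx+\sum_k(\ip{Y_k}{x}\Delta_k-\ip{\Delta_k}{x}Y_k)$ is skew-symmetric and has finite rank. Put
\[
Y'_k=AY_k=\dot Y_k+\Delta_k=Y_k^b+\bar U_k .
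\]
Since $\one$ and $g_k$ belong to $F$ for $k\in J$, Lemma~\ref{lem:rot} and \eqref{chooseb} give
\begin{equation}\label{first}
\ip{\one}{Y_k'}=b_k,\qquad \ip{\dot g_k}{Y_k}+\ip{g_k}{Y_k'}=0 .
\end{equation}

\emph{Step 2: a curve of frames.} Write $\one=\sum_ka_kY_k+qY_0$, where $Y_0$ is a unit vector orthogonal to all $Y_k$, $k\in J$. By \eqref{kkt}, $\ip{g_k}{Y_0}=-qa_k/w_k$. For $\eta\in\R^J$, define
\[
O_\eta x=\sum_k\eta_k\big(\ip{Y_k}{x}Y_0-\ip{Y_0}{x}Y_k\big),\qquad Y_k(\tau,\eta)=\exp(\tau A+O_\eta)Y_k .
\]
The vectors $Y_k(\tau,\eta)$ are orthonormal. Consider the equations
\begin{equation}\label{system}
\ip{g_k+\tau\dot g_k-t\one}{Y_k(\tau,\eta)}=0,\ \forall\ k\in J,\qquad \sum_k\ip{\one}{Y_k(\tau,\eta)}^2=\varepsilon .
\end{equation}
They hold at $(\tau,\eta,t)=0$. Their derivative in $(\eta,t)$ there is the map
\[
(\eta,t)\mapsto\Big(\big(-a_k(q\eta_k/w_k+t)\big)_{k\in J},\ 2q\sum_ka_k\eta_k\Big).
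\]
An element of its kernel has $\eta_k=-w_kt/q$ and $t\sum_kw_ka_k=0$, so the map is invertible. The derivative in $\tau$ vanishes, by \eqref{first} and $b\perp a$. The implicit function theorem gives smooth solutions $\eta(\tau)$ and $t(\tau)$ with $\eta'(0)=0$ and $t'(0)=0$. For small $\tau$, the family $Y(\tau,\eta(\tau))$ is an $\varepsilon$-frame whose value at $g+\tau\dot g$ is $t(\tau)$. This proves the first claim.

\emph{Step 3: the curvature.} The curve has velocity $Y'$ at $0$. Let $Y''$ be its acceleration. Differentiating \eqref{system} and the orthonormality relations twice gives
\begin{gather*}
a_kt''(0)=\ip{g_k}{Y''_k}+2\ip{\dot g_k}{Y'_k},\\
\sum_ka_k\ip{\one}{Y''_k}=-\|b\|^2,\qquad \ip{Y}{Y''}_T=-\|Y'\|_T^2 .
\end{gather*}
Multiply the first identity by $w_k$, sum over $k$, and use \eqref{kkt}. We obtain
\[
t''(0)\sum_kw_ka_k=\|b\|^2-\|Y'\|_T^2+2\sum_kw_k\ip{\dot g_k}{Y'_k}.
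\]
By \eqref{ubar}, \eqref{chooseb} and \eqref{pair},
\[
\sum_kw_k\ip{\dot g_k}{Y'_k}=\sum_k\frac{b_k}{a_k}L_k(b)=\|b\|^2+\ip{Y'}{Y^b}_T .
\]
Since $\|Y^b\|_T=\|b\|$ and $Y'-Y^b=\bar U$, completing the square gives
\[
t''(0)\sum_kw_ka_k=4\|b\|^2-\|\bar U\|_T^2\ge4\|b\|^2\Big(1-\frac{\nu}{(1+q)^2}\Big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:convex}
Let Assumption~\ref{ass} hold with $\nu\le(1+\sqrt{p_1})^2$. Then $V$ is convex on $\X$, and \eqref{prob} is a convex programming problem. In particular, this holds under the conditions of Proposition~\ref{prop:kappa} if
\[
\kappa\le\kappa_-(p_1):=\Big(1+q+\sqrt{q^2+2q}\Big)^2 .
\]
\end{theorem}
\begin{proof}
Take a segment in $\X$ with direction $r$ and a point $\rho$ in its relative interior. Write $g(\rho+\tau r)=g+\tau g'$. Take $\beta$ from Assumption~\ref{ass} and put $\dot g=g'-\beta g$. The assumption says that $g$ and $\dot g$ satisfy the hypotheses of Lemma~\ref{lem:support}. Let $t$ be the function given by that lemma. By homogeneity, for small $\tau$,
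\[
V(\rho+\tau r)=(1+\beta\tau)\,W_\varepsilon\Big(g+\frac{\tau}{1+\beta\tau}\dot g\Big)\ge(1+\beta\tau)\,t\Big(\frac{\tau}{1+\beta\tau}\Big).
\]
Equality holds at $\tau=0$, and the right side has second derivative $t''(0)\ge0$ there.

Thus the restriction $\varphi$ of $V$ to the segment is continuous, and at each interior point it has a smooth lower support with non-negative second derivative at that point. If $\varphi$ were not convex, then for some affine $\ell$ and some $\delta>0$ the function $\varphi(\tau)-\ell(\tau)+\delta\tau^2$ would have an interior local maximum. The lower support at that point would have second derivative at most $-2\delta$, a contradiction.

Finally, for $\kappa\ge1$, the inequality $(\kappa+1)^2/(4\kappa)\le(1+q)^2$ is equivalent to $\kappa\le\kappa_-(p_1)$.
\end{proof}

\subsection{Solution in polynomial time}
\begin{definition}
A $\delta$-solution of \eqref{prob} is either a point $\rho\in\X$ with $V(\rho)\le\delta$ and $V_0(\rho)\le z^*+\delta$, or a correct declaration that \eqref{prob} is infeasible.
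\end{definition}
The inequality $V(\rho)\le\delta$ means that the budgets $\xi_k+\delta$ are met jointly with probability at least $p_1$ under every law in $\mathcal P$.

\begin{theorem}\label{thm:alg}
For rational instances satisfying Assumption~\ref{ass} with $\nu\le(1+\sqrt{p_1})^2$, a $\delta$-solution can be computed in time polynomial in the input length and $\log(1/\delta)$.
\end{theorem}
\begin{proof}
We use the following result \cite[Section 4.3]{gls}. A linear function can be weakly optimized in oracle-polynomial time over a convex body given by a weak membership oracle, an inner ball and an outer ball. Apply it to a truncated epigraph, and move the output slightly towards the centre of the inner ball. It follows that a convex function with a known bound, which can be evaluated to any accuracy in polynomial time, can be minimized to any accuracy in polynomial time over such a body with an exact membership test.

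\emph{Evaluation of $V$.} The vectors $g_k=g_k(\rho)$ can be computed to any accuracy. For symmetric matrices $X_k$ on $H_0$, put $\pi_k=\ip{\one}{X_k\one}$ and
\[
\Theta(t)=\max_{X_k\succeq0,\ \sum_kX_k\preceq I}\ \min\Big\{\sum_k\pi_k-\varepsilon,\ \min_k\ip{g_k-t\one}{X_k\one}\Big\}.
\]
The objective is concave, and the domain contains an explicit ball around $X_k=I/(2K)$. So $\Theta(t)$ can be computed to any accuracy in polynomial time. If $V(\rho)\ge t$, then taking $X_k=Y_kY_k^T$ with $Y$ as in \eqref{closed} shows that $\Theta(t)\ge0$.

Conversely, suppose that $\Theta(t)\ge-\eta^2$, where $0<\eta<\varepsilon/(K+1)$. At a maximizer, keep the indices with $\pi_k\ge\eta$ and put $Y_k=X_k\one/\sqrt{\pi_k}$. The Cauchy-Schwarz inequality gives $Y_kY_k^T\preceq X_k$, so $\Gram(Y)\preceq I$. Also $a_k^2=\pi_k$, these numbers sum to at least $\varepsilon-(K+1)\eta$, and $\ip{g_k}{Y_k}/a_k\ge t-\eta$. Hence $W_{\varepsilon-(K+1)\eta}(g)\ge t-\eta$. Part 2 of Lemma~\ref{lem:frame} then gives
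\[
V(\rho)\ge t-\eta-\frac{(K+1)\eta}{\varepsilon p_1}\Big(|t|+1+\max_k\|g_k\|\Big).
\]
Computing $\Theta(t)$ to accuracy $\eta^2/3$ therefore certifies either $V(\rho)<t$ or this lower bound. Bisection on the interval \eqref{bounds} evaluates $V(\rho)$ to any accuracy in polynomial time.

\emph{Optimization.} We work in the affine hull of $\X$, where an inner ball of polynomial encoding length can be found by linear programming. By Theorem~\ref{thm:convex}, $\Psi_z=\max\{V_0-z,V\}$ is convex on $\X$. Minimizing it to accuracy $\delta/8$ either produces a point with $\Psi_z\le\delta/2$ or certifies that $\min\Psi_z>0$, that is, $z<z^*$. If the second outcome occurs when $z$ is an upper bound for $V_0$ on $\X$, the problem is infeasible. Otherwise, bisection on $z$ down to an interval of length $\delta/2$ gives a $\delta$-solution.
\end{proof}

\begin{remark}[Random transition probabilities]
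Suppose that the costs are bounded and that the transition probabilities carry bounded zero-mean perturbations $\zeta(\cdot|s,a)$. For stationary policies, \cite[Section 4.1]{vsl25} bounds the $k$th discounted cost, in every realization, by $\rho^T\hat d^k$. Here $\rho$ is the occupation measure under the mean transition probabilities, and $(\hat d^k(s,a))_k$ is a constant vector plus $\Lambda\zeta(\cdot|s,a)$ for a fixed matrix $\Lambda$. The joint constraint is then split by Boole's inequality.

Assume that the perturbations at different pairs are uncorrelated and that their covariance matrices satisfy $\sigma_{sa}\Xi\preceq\Xi_{sa}\preceq\kappa\sigma_{sa}\Xi$, with $\sigma_{sa}>0$ and $\Lambda\Xi\Lambda^T\succ0$. Then $\hat d$ satisfies \eqref{kron} with $R=\Lambda\Xi\Lambda^T$ and $\Sigma=\operatorname{diag}(\sigma_{sa})$. For $\kappa\le\kappa_-(p_1)$, the unsplit constraint is therefore convex and tractable. Its feasible region contains that of the Chebyshev approximation in \cite{vsl25}. In this case the result is still only an upper bound.
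\end{remark}

\section{JCCMDP problem above the threshold}\label{sec:above}
All instances in this section have one state and $\tilde c=0$. Then $\mathcal Q^\alpha(\gamma)$ is the probability simplex on the actions. Every affine function on it is a discounted cost, and every linear equation or inequality can be imposed through known costs.

\subsection{Non-convexity}
Define
\[
\kappa_+(p_1)=\frac{2+\sqrt{2+q}}{2-\sqrt{2+q}} .
\]
\begin{theorem}\label{thm:sharp}
Let $p_1\in(0,1)$. For every $\nu>(1+\sqrt{p_1})^2$, there is an instance with two actions and $K=2$ that satisfies Assumption~\ref{ass} with constant $\nu$ and has a non-convex feasible region. For every $\kappa>\kappa_+(p_1)$, there is a non-convex instance of the same size in which $C\succ0$ has condition number at most $\kappa$.
\end{theorem}
\begin{proof}
Let $c\in(0,1)$ and $s\in(0,1]$. Let $\zeta_1,\dots,\zeta_4$ have mean zero and variance one. The pairs $(\zeta_1,\zeta_4)$ and $(\zeta_2,\zeta_3)$ have correlation $c$, and all other pairs are uncorrelated. Put $\sigma=q\sqrt\varepsilon/(1+q)$, $\omega=-c(1+s)/(2+q)$, and
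\begin{gather*}
X_+=-q+\sigma(\zeta_1+\tau\zeta_2),\qquad X_-=q^2\omega\tau+\sigma(\zeta_3+s\tau\zeta_4),\\
g_1(\tau)=X_++X_-,\qquad g_2(\tau)=X_+-X_- .
\end{gather*}
Give the two actions the costs $g_k(1)$ and $g_k(-1)$. At $\rho=(\frac{1+\tau}2,\frac{1-\tau}2)$, the $k$th discounted cost is $g_k(\tau)$. Let $\X$ be given by $|\tau|\le\tau_0$, and let $\varphi(\tau)$ be the value of $V$ when both budgets are zero.

The variables $Y_{1,2}=(\sqrt\varepsilon+q\zeta_1\pm\zeta_3)/\sqrt2$ form an orthonormal $\varepsilon$-frame with $\ip{g_k(0)}{Y_k}=0$. Hence $\varphi(0)\ge0$.

For an upper bound, put $Z_+=1+X_++\omega\tau X_-$ and $Z_-=X_-+\omega\tau X_+$. Then
\[
Z_++Z_-=1+(1+\omega\tau)g_1(\tau),\qquad Z_+-Z_-=1+(1-\omega\tau)g_2(\tau).
\]
Let $|\omega\tau|<1$ and $0<t<1/2$. On the event $\max_kg_k(\tau)>-t$, we have $|Z_+|+|Z_-|\ge1-2t$. By the inequalities of Markov and Minkowski, every admissible law satisfies
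\begin{equation}\label{cert}
\mathbb P\big(\max_kg_k(\tau)>-t\big)\le\frac{(\|Z_+\|+\|Z_-\|)^2}{(1-2t)^2},
\end{equation}
where the norms are in $L^2$. Expanding in $\tau$,
\begin{align*}
\|Z_+\|^2&=\sigma^2/q^2+\tau^2\big[2q^2(1-q)\omega^2+\sigma^2(1+\omega^2+2c\omega(1+s))\big]+O(\tau^3),\\
\|Z_-\|^2&=\sigma^2+\tau^2\big[q^2(1-q)^2\omega^2+\sigma^2(s^2+\omega^2+2c\omega(1+s))\big]+O(\tau^3).
\end{align*}
Take square roots, use $2q^3(1-q)+q^2(1-q)^2=\sigma^2(1+q)^2$, and substitute the value of $\omega$. This gives
\[
\|Z_+\|+\|Z_-\|=\sqrt\varepsilon+\frac{\sigma\tau^2}{2}\Big[q+s^2-\frac{(1+q)(1+s)^2c^2}{2+q}\Big]+O(\tau^3).
\]
If the last bracket is negative, \eqref{cert} shows that $\varphi(\tau)<0$ for all small $\tau\ne0$. Fix such a $\tau$ and set both budgets to a sufficiently small negative number. Then $\tau$ and $-\tau$ are feasible, while $0$ is not.

It remains to choose the parameters. Let $x=u_1(\zeta_1+\tau\zeta_2)+u_2(\zeta_3+s\tau\zeta_4)$ and $x'\in\spn(\zeta_2,\zeta_4)$. Then $\|x\|\le(1+\tau_0)\|u\|$ and $\|x+x'\|^2\ge(1-c^2)\|u\|^2$. So Assumption~\ref{ass} holds with $\beta=0$ and constant $(1+\tau_0)^2/(1-c^2)$. For $s=q$, the bracket is negative exactly when $1/(1-c^2)>(1+q)^2$. Choosing such a $c$ with $1/(1-c^2)<\nu$, and then a small $\tau_0$, proves the first claim.

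For $s=1$, the bracket is negative exactly when $c^2>(2+q)/4$. In this case, the centred cost vector is a scalar multiple of an orthogonal transform of $(\zeta_1,\dots,\zeta_4)$. Its covariance matrix has condition number $(1+c)/(1-c)$, which proves the second claim.
\end{proof}

The threshold in $\nu$ is thus exact. In terms of the condition number, it lies between $\kappa_-$ and $\kappa_+$. Both tend to $7+4\sqrt3$ as $p_1\to1$, and Table~\ref{tab} shows that they are close at the usual probability levels.

\begin{table}[ht]
\centering
\caption{Thresholds. The values of $\kappa_-$ are rounded down and those of $\kappa_+$ are rounded up.}\label{tab}
\begin{tabular}{lccccc}
\toprule
$p_1$ & 0.5 & 0.8 & 0.9 & 0.95 & 0.99\\
\midrule
$(1+\sqrt{p_1})^2$ & 2.914 & 3.589 & 3.797 & 3.899 & 3.980\\
$\kappa_-(p_1)$ & 9.55 & 12.27 & 13.11 & 13.52 & 13.84\\
$\kappa_+(p_1)$ & 10.28 & 12.40 & 13.15 & 13.54 & 13.85\\
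\bottomrule
\end{tabular}
\end{table}

\subsection{Hardness}
We now show that polynomial-time solvability ends where convexity ends. The polytope in the next proof follows the constructions of Pardalos and Vavasis \cite{pardalos} and Matsui \cite{matsui} for quadratic programs with one direction of negative curvature.

\begin{theorem}\label{thm:hard}
Fix a rational $p_1\in(0,1)$ and $\nu>(1+\sqrt{p_1})^2$. Computing a $\delta$-solution, with $\delta$ given in binary, is NP-hard on instances with $K=2$ that satisfy Assumption~\ref{ass} with constant $\nu$. The same holds on instances with $K=2$ that satisfy the conditions of Proposition~\ref{prop:kappa} with any fixed $\kappa>\kappa_+(p_1)$.
\end{theorem}
\begin{proof}
\emph{A concave arc.} Take the instance of Theorem~\ref{thm:sharp} with $c$ and $\tau_0$ rational. Replace $s$, $\sigma$ and the means by nearby rationals, keeping $s=1$ in the second case. The covariance conditions remain valid. By continuity of $W_\varepsilon$, the function $\varphi$ remains non-convex.

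By \eqref{closed}, $\varphi$ is semialgebraic over the real algebraic numbers. It is therefore analytic outside a finite set, and at the other rational points its derivatives are algebraic \cite{bcr}. By Lemma~\ref{lem:support}, it has a smooth lower support at every interior point, so it has no concave corner. If $\varphi''\ge0$ held on every analytic piece, $\varphi$ would be convex. Hence there is a rational $\tau_1\in(-\tau_0,\tau_0)$ with
\[
\varphi(\tau_1+\tau)=\varphi_0+\varphi_1\tau-\lambda\tau^2+O(|\tau|^3),\qquad\lambda>0 .
\]
The numbers $\varphi_0,\varphi_1,\lambda$ are fixed and algebraic, so any number of their digits can be computed in polynomial time.

\emph{A polytope.} An instance of the NP-complete problem \textsc{Subset Sum} consists of positive integers $m_1,\dots,m_N$ and a target $m_0\in[0,\sum_im_i]\cap\mathbb Z$. Put $m=\max_{i\ge1}m_i$. Let $\Pi$ be the non-empty polytope defined by
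\[
u_i\in[0,1],\qquad u_{ij}\in[0,1],\quad u_{ij}\ge u_i+u_j-1\ \ (i<j),\qquad \sum_im_iu_i=m_0 .
\]
On $\Pi$, consider the linear functions
\[
x=\sum_i9^iu_i,\qquad y=\sum_i9^{2i}u_i+2\sum_{i<j}9^{i+j}u_{ij}.
\]
Let $f_j=\min(u_j,1-u_j)$. Then $u_j(1-u_j)\ge f_j/2$, and
\[
u_iu_j-u_{ij}\le\min\{u_iu_j,(1-u_i)(1-u_j)\}\le f_j .
\]
Since $2\sum_{i<j}9^i\le9^j/4$, we obtain $y-x^2\ge\frac14\sum_j9^{2j}f_j\ge\sum_jf_j$.

For a yes-instance, a binary solution with $u_{ij}=u_iu_j$ has $y=x^2$. For a no-instance, rounding any point of $\Pi$ changes $\sum_im_iu_i$ by at least one. Hence $y-x^2\ge1/m$ throughout $\Pi$.

\emph{The reduction.} For a small rational $h>0$, put $\tau=\tau_1+hx$ and
\[
\ell=\varphi_0+\varphi_1hx-\lambda h^2y+\frac{\lambda h^2}{2m}.
\]
Use the two random costs $g_k(\tau)-\ell$, with zero budgets. Then
\[
V=\varphi(\tau)-\ell=\lambda h^2\Big(y-x^2-\frac1{2m}\Big)+O(h^39^{3N}).
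\]
Choose $h$ of polynomial encoding length so that $|\tau|\le\tau_0$ on $\Pi$ and the remainder is at most $\lambda h^2/(8m)$ in absolute value. Round the coefficients of $\ell$ to rationals, changing $\ell$ on $\Pi$ by at most the same amount. A yes-instance then has a point with $V<0$. For a no-instance, $V\ge\lambda h^2/(4m)$ everywhere. A $\delta$-solution with $\delta<\lambda h^2/(4m)$ distinguishes the two cases.

To realize this as a CMDP, use two actions with weights $(1\pm\tau)/4$ and costs $2g_k(\pm1)$. Add one action for each of the $N'$ coordinates of $\Pi$, with weight equal to that coordinate divided by $2N'$, and one action for the remaining weight. Impose all linear relations through known costs, and include $-\ell$ in the means. Only the first two actions have random costs. So Assumption~\ref{ass} holds with the same constant. In the second case, \eqref{kron} holds with $R$ a multiple of $I$ and $\Sigma=\operatorname{diag}(1,1,0,\dots,0)$.
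\end{proof}

The accuracy $\delta$ in this reduction is exponentially small. Beyond the limiting threshold $\nu=4$, hardness also holds with a constant gap.

\begin{theorem}\label{thm:gap}
Fix a rational $p_1\in(0,1)$ and $\nu>4$. There is a constant $p_1'\in(0,p_1)$ with the following property. On instances satisfying Assumption~\ref{ass} with constant $\nu$, with $K$ part of the input, it is NP-hard to distinguish feasibility of the joint constraint at level $p_1$ from its infeasibility at level $p_1'$.
\end{theorem}
\begin{proof}
We use the following result \cite{feige}. There is a $c_0>0$ such that, for 3-CNF formulas in which each variable occurs in exactly five clauses, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $c_0$ of the clauses.

Choose a rational $c\in(0,1)$ with $4<1/(1-c^2)<\nu$. The even function
\[
f(\tau)=\sum_\pm\frac{1\pm2c\tau+\tau^2}{(1\pm2c\tau/3)^2}=2+2\Big(1-\frac{4c^2}3\Big)\tau^2+O(\tau^4)
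\]
is strictly decreasing on $[0,\tau_0]$ for a small rational $\tau_0>0$. We also require $(1+\tau_0)^2/(1-c^2)\le\nu$.

Given a formula with $N$ variables, use $2N$ actions with weights $(1\pm\tau_i)/(2N)$, where $|\tau_i|\le\tau_0$. Give the two literals of variable $i$ the values $(1\pm\tau_i/\tau_0)/2$. Require the literal values in each clause to sum to at least one. This defines $\X$, which contains the point $\tau=0$. The $2N$ random costs, with zero budgets, are
\[
g_{i\pm}=\zeta_{i\pm}\pm\tau_i\zeta'_{i\pm}-B(1\pm2c\tau_i/3).
\]
Each pair $(\zeta_{i\pm},\zeta'_{i\pm})$ has zero means, unit variances and correlation $c$, and different pairs are uncorrelated. The rational $B>0$ is chosen so that $Nf(\tau_0)/B^2\in[(1-1/N)\varepsilon,\varepsilon]$. Assumption~\ref{ass} holds with $\beta=0$, as in the proof of Theorem~\ref{thm:sharp}.

Let $r_k=\Var(g_k)/(\mathbb Eg_k)^2$. Then $r_k=O(1/N)$ and $\sum_kr_k=\sum_if(\tau_i)/B^2$. A satisfying assignment gives $\sum_kr_k\le\varepsilon$. It is feasible at level $p_1$ by the inequalities of Chebyshev and Boole.

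In the other case, round any point of $\X$ to an assignment. Every violated clause has a literal with value in $[1/3,1/2]$. There are $5N/3$ clauses, so at least $c_0N/3$ variables have $|\tau_i|\le\tau_0/3$. Hence there is a constant $\varepsilon'\in(\varepsilon,1)$ such that $\sum_kr_k(1-r_k)^2\ge\varepsilon'$ on $\X$ for all large $N$.

Choose $0<a_k\le\sqrt{r_k}(1-r_k)$ with $\|a\|^2=\varepsilon'$. Let $G_k$ be the centred part of $g_k$. These vectors are mutually orthogonal, so
\[
Y_k=a_k\one+\sum_j\big((I-aa^T)^{1/2}\big)_{kj}\,\frac{G_j}{\|G_j\|}
\]
is an orthonormal $\varepsilon'$-frame. Since $(I-aa^T)^{1/2}\succeq I-aa^T$,
\[
\ip{g_k}{Y_k}\ge\|G_k\|\big(1-a_k^2-a_k/\sqrt{r_k}\big)\ge\|G_k\|(r_k-a_k^2)>0 .
\]
By Lemma~\ref{lem:frame}, no point of $\X$ is feasible at level $p_1'=1-\varepsilon'$.
\end{proof}

\section{Conclusions}\label{sec:concl}
We studied the JCCMDP problem with known transition probabilities when only the means and covariances of the running costs are known. If the variance inflation factor is at most $(1+\sqrt{p_1})^2$, the best distribution-free guarantee is the value of a convex program, and a $\delta$-solution can be computed in polynomial time. Neither a copula nor a splitting of the risk among the constraints is needed. No larger constant guarantees convexity. Unless $\mathrm P=\mathrm{NP}$, no larger constant guarantees polynomial-time solvability either.

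Three questions remain open. The exact threshold in terms of the condition number is located only between $\kappa_-$ and $\kappa_+$. For $(1+\sqrt{p_1})^2<\nu\le4$, our results do not exclude an algorithm that is polynomial in $1/\delta$. For random transition probabilities, we obtain an improved upper bound under a covariance condition, but not an exact solution.

\end{document}
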